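# Polynomial-time approximation of largest simplices in intersections of few ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the maximum $j$-measure of $j$-simplices in an $n$-dimensional body that is given explicitly as an intersection of $k$ concentric ellipsoids. A convex program determines this number in polynomial time up to a factor $2^{O(k)}$, independently of $j$ and $n$. For every sufficiently large fixed $k$, approximation within a factor $2^{\varepsilon k}$ is NP-hard, where $\varepsilon>0$ is universal. For well-bounded intersections of $k$ arbitrary convex quadrics, a factor $n^{O(k)}$ is obtained.

*MSC:* 52B55; 68Q17; 90C22; 15A15

*Keywords:* Simplex; Determinant; Ellipsoid; Approximation; Gaussian correlation; Property (T)

## 0. Introduction

A *body* is a compact convex subset of the Euclidean space $\mathbb E^n$ with nonempty interior, and $\mathbb B^n$ is the unit ball. For a body $K$ and $1\le j\le n$, let $\sigma(K,j)$ be the largest $j$-measure of a $j$-simplex in $K$. Write $\mathscr K_k$ for the class of bodies, of all dimensions, that have the form

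$$K=\{x:\ x^TA_lx\le1\ \text{ for } l=1,\dots,k\}$$

with positive semidefinite matrices $A_l$. The ellipsoids being intersected may thus degenerate to cylinders or slabs. Our task is the following:

*Given $j$ and the matrices that describe $K\in\mathscr K_k$, approximate $\sigma(K,j)$.*

The question comes from the work of Brieden, Gritzmann and Klee [3] on bodies given by oracles. Their algorithm encloses $K$ in a body whose largest simplices are easy to compute. They show that ellipsoids serve this purpose, and they remark that they know of no class of polytopes that does. One is led to ask how quickly tractability is lost when one ellipsoid is replaced by several.

Say that an algorithm has *accuracy* $\alpha$ if its output $s$ always satisfies $\alpha s\le\sigma(K,j)\le s$. To our knowledge, all earlier guarantees beyond a single ellipsoid decay at least exponentially in $j$. The accuracy in [3] is $(c/n)^j$, or $(c/n)^{j/2}$ for symmetric bodies. For polytopes given by their vertices, Nikolov [14] achieves $e^{-j/2-o(j)}$, and an exponential loss is unavoidable there unless $\mathrm P=\mathrm{NP}$ [5]. For $\mathscr K_k$ the case $j=1$ has been studied extensively, and accuracy of order $(\log k)^{-1/2}$ is attainable [13]. When both $j$ and $k$ are fixed, the methods of [1,10] give any desired precision in polynomial time.

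Our main positive result is that, on $\mathscr K_k$, the exponent $j$ can be replaced by $k$. For $\theta$ in the standard simplex of $\mathbb R^k$, let $A_\theta=\sum\theta_lA_l$ and $E_\theta=\{x:x^TA_\theta x\le1\}$. We prove that, with a universal constant $c>0$,

$$c^k\min_\theta\sigma(E_\theta,j)\ \le\ \sigma(K,j)\ \le\ \min_\theta\sigma(E_\theta,j)\qquad(1\le j\le n).$$

The minimum can be approximated in polynomial time. Hence, if $\alpha_k$ is the supremum of the constant accuracies attainable in polynomial time on $\mathscr K_k$, then $\alpha_k\ge c^k$ after a change of $c$.

On the negative side, there are universal constants $\rho<1$ and $k_0$ such that, unless $\mathrm P=\mathrm{NP}$,

$$\alpha_k\le\rho^k\qquad\text{for every fixed }k\ge k_0,$$

even when $j=n$. Together the two bounds give $\alpha_k=2^{-\Theta(k)}$ for large $k$. In particular, a fixed number of ellipsoids always permits a constant-factor approximation, but need not permit an approximation scheme.

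For well-bounded bodies cut out by $k$ convex quadratic inequalities with no common center, we obtain accuracy $n^{-O(k)}$. We do not know whether the dependence on $n$ can be removed there. Our algorithms approximate the number $\sigma(K,j)$ and, unlike that of [3], do not output a simplex. The constants are not optimized.

The core of the positive result is Theorem 2.3. It concerns bases on which $k$ quadratic forms do not exceed their mean values. For very few forms this is the subject of simultaneous hollowization [4]. Our proof averages a second-order optimality condition over random directions, an idea taken from Mei et al. [12]. It then uses Gaussian correlation in the manner of Gluskin [9]. The passage from $j=n$ to general $j$ follows Nikolov's duality for $j$-Löwner ellipsoids [14], combined with the rank argument of Barvinok [2] and Pataki [15]. The hardness proof uses property (T) as it is used for quantum expanders; see [16].

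Section 1 collects the tools. The lower bounds on the accuracy are proved in Section 2, and the upper bound in Section 3.

## 1. Preliminaries

### 1.1. The model of computation

We use the binary Turing machine model, and all input data are rational. A body is *well-bounded* if the input includes a positive lower bound for its inradius and the radius of a ball about $0$ that contains it. For the ellipsoid method we refer to [11].

### 1.2. Some volume and probability estimates

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. For $A\succeq0$ and a vector or matrix $X$, put $\|X\|_A^2=\langle X,AX\rangle$. The $i$th column of $X$ is $x_i$. The letter $c$ denotes positive universal constants that may change from line to line.

Let $\Phi_j(A)$ be the geometric mean of the $j$ smallest eigenvalues of $A\succeq0$. Interlacing and the arithmetic–geometric mean inequality give

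$$\Phi_j(A)=\inf\{\|W\|_A^2/j:\ W\in\mathbb R^{n\times j},\ \det W^TW=1\}.\tag{1}$$

Hence $\Phi_j$ is concave, monotone and positively homogeneous.

**Proposition 1.1** [3, Lemma 2.1]. *Let $\omega_j=(j+1)^{(j+1)/2}/(j!\,j^{j/2})$. For $A\succ0$,*
$$\sigma(\{x:\|x\|_A\le1\},j)=\omega_j\Phi_j(A)^{-j/2}.$$

For singular $A$ both sides are read as $\infty$.

**Proposition 1.2** [17]. *If $\gamma$ is a centered Gaussian measure and $C_1,\dots,C_m$ are closed, convex and $0$-symmetric, then $\gamma(\bigcap C_i)\ge\prod\gamma(C_i)$.*

The next fact is the Dvoretzky–Rogers lemma, applied to the smallest ellipsoid containing $K$.

**Proposition 1.3** [6]. *Each $0$-symmetric body $K\subset\mathbb E^n$ contains $n$ points whose determinant is at least $e^{-n/2}\operatorname{vol}(K)/\operatorname{vol}(\mathbb B^n)$.*

## 2. The lower bounds

Suppose that $\operatorname{tr}A_l\le n$ for all $l$, so that every orthonormal basis satisfies the constraints $\|x\|_{A_l}\le1$ on average. We seek a basis of large determinant in which each vector satisfies them. We first find a system that is nearly orthonormal apart from $O(k)$ directions, in which it may be singular. This system leaves some room in each constraint, and the room is then used to repair those directions.

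### 2.1. A nearly orthonormal system

**Lemma 2.1.** *Let $A_1=I,A_2,\dots,A_k$ be positive semidefinite $n\times n$ matrices of trace at most $n$, where $n\ge k$. After an orthogonal change of coordinates, there is a matrix $X=I-D$ such that*

$$\operatorname{tr}D\le13k,\qquad\|D\|_F^2\le26k,\qquad\|x_i\|_{A_l}^2\le1-\mu_l\quad\text{for all }i,l,$$

*where $\mu_l=(\|A_l\|+\|D\|_{A_l}^2)/(5n)$.*

**Proof.** Let $\eta=1/5$. For an orthogonal matrix $U$ and an $n\times n$ matrix $X$, define

$$f_{il}=1-\|x_i\|_{A_l}^2-\frac\eta n\left(\|A_l\|+\|U-X\|_{A_l}^2\right),\qquad F=2\langle U,X\rangle+\frac1n\sum_{i,l}\log f_{il}.$$

The region where all $f_{il}>0$ contains the pairs with $X=0$. It is bounded because $A_1=I$. Thus $F$ attains a maximum there, and we choose coordinates in which $U=I$ at the maximum.

The last assertion of the lemma then holds. Also $\|X\|_F^2\le n$, so $\|X\|_*\le n$ and $\|D\|_F^2\le2\operatorname{tr}D$. It remains to bound $\operatorname{tr}D$. Put

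$$\theta_{il}=\frac1{nf_{il}},\quad B_i=\sum_l\theta_{il}A_l,\quad B=\frac1n\sum_iB_i,\quad\Theta=\sum_{i,l}\theta_{il},\quad\beta=\frac1n\sum_{i,l}\theta_{il}\|A_l\|.$$

Then $\beta\le\operatorname{tr}B\le\Theta$.

*First-order conditions.* Stationarity in $X$ says that $B_ix_i=e_i+\eta Bd_i$. Since $\sum\theta_{il}f_{il}=k$,

$$\Theta=k+\eta\beta+\sum_i\|x_i\|_{B_i}^2+\eta\|D\|_B^2=k+\eta\beta+\operatorname{tr}X+\eta\operatorname{tr}BD.\tag{2}$$

The first equality gives $\eta\|D\|_B^2\le\Theta$, whence
$$\eta\|BD\|_*\le\eta(\operatorname{tr}B)^{1/2}\|D\|_B\le\sqrt\eta\,\Theta.$$
The second then gives $(1-\eta-\sqrt\eta)\Theta\le2n$, so $\Theta\le6n$. Consequently $\Lambda=X-\eta BD$ satisfies $\|\Lambda\|_*\le4n$.

*Second-order conditions.* Let $V$ be spanned by a top eigenvector of each $A_l$ and by $k$ orthonormal top eigenvectors of $B$. Let $\tau$ be the trace of the compression of $B$ to $V$. Then $\tau\ge\beta$, and $\tau$ is at least the sum of the $k$ largest eigenvalues of $B$.

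Let $\Pi_i$ be the orthogonal projection onto the orthogonal complement of
$$V+\operatorname{lin}\{e_i,A_1x_i,\dots,A_kx_i\}.$$
Its corank is at most $4k$. For a skew-symmetric matrix $H$, let $\Delta$ have the columns $\Pi_ih_i$, and consider the curve $(e^{tH},X+t\Delta)$. Suppose that $H$ satisfies the $k$ linear conditions $\langle A_lD,H-\Delta\rangle=0$. Then all $f_{il}$ have derivative zero at $t=0$, and the coefficient of $t^2$ in $F$ is

$$Q(H)=2\langle H,\Delta\rangle+\langle H^2,\Lambda\rangle-\sum_i\|\Pi_ih_i\|_{B_i}^2-\eta\|H-\Delta\|_B^2.$$

Regard $Q$ as a quadratic form in the entries of $H$ above the diagonal. By maximality it is nonpositive on a subspace of codimension at most $k$. Moreover $Q(H)\le(2+4n)\|H\|_F^2$ for all $H$. If those entries are independent standard Gaussians, it follows that

$$\mathbf E\,Q(H)\le2k(2+4n).$$

We now estimate this expectation from below. We have $\mathbf EH^2=-(n-1)I$. The vector $\Pi_ih_i$ has covariance $\Pi_i$, and $h_i-\Pi_ih_i$ has covariance at most $I-\Pi_i$. Further,

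$$\sum_i\langle\Pi_i,B_i\rangle\le n(\operatorname{tr}B-\tau)\le n(\Theta-\tau),\qquad\langle I-\Pi_i,B\rangle\le4\tau.$$

By (2), $\operatorname{tr}\Lambda+\Theta\le k+\eta\tau+2\operatorname{tr}X$. Since $5\eta=1$, the terms in $\tau$ cancel:

$$\begin{aligned}\mathbf E\,Q(H)&\ge2n(n-4k)-(n-1)\operatorname{tr}\Lambda-n(\Theta-\tau)-4\eta n\tau\\&\ge n(2\operatorname{tr}D-9k)+\operatorname{tr}\Lambda.\end{aligned}$$

Therefore $n(2\operatorname{tr}D-9k)\le4n+2k(2+4n)\le16nk$, and $\operatorname{tr}D\le13k$. □

### 2.2. Bases of large determinant

Keep the notation of Lemma 2.1 and assume that no $A_l$ is zero. Let the columns of the $n\times d$ matrix $Y$ be orthonormal left singular vectors of $D$ for all singular values above $1/2$. With $P=YY^T$,

$$d\le104k,\qquad\|(I-P)D\|\le\tfrac12,\qquad\langle A_l,P\rangle\le4\|D\|_{A_l}^2\le20n\mu_l.\tag{3}$$

The last inequality is the reason for including $D$ in the definition of $\mu_l$. Let $p_i=\|Y^Te_i\|^2$, so that $\sum p_i=d$.

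**Lemma 2.2.** *If $n\ge416k$, there is an $n\times d$ matrix $S$ with $\det(S^T(I-P)S)\ge c^k$ such that the columns $w_i$ of $SY^T-YS^T$ satisfy*

$$\|x_i+tw_i\|_{A_l}^2\le1+p_i\qquad\text{for all }i,l\text{ and }|t|\le1/10.$$

**Proof.** Give $S$ independent centered Gaussian entries of variance $1/n$. Then $w_i$ is the difference of two centered Gaussian vectors with covariances $p_iI/n$ and $P/n$. Put $\rho_{il}=\mu_l+p_i$, and consider the $2nk$ conditions

$$\|w_i\|_{A_l}^2\le80\rho_{il},\qquad|x_i^TA_lw_i|\le\rho_{il}.\tag{4}$$

Each defines a symmetric convex set of matrices $S$. Together they imply the required inequality, because $2|t|+80t^2\le1$.

By (3), $\mathbf E\|w_i\|_{A_l}^2\le2p_i+40\mu_l$. So each condition of the first kind has probability at least $1/2$.

Let $\kappa_{il}\rho_{il}^2$ be the variance of the Gaussian variable $x_i^TA_lw_i$. Since $\|A_lx_i\|^2\le\|A_l\|\le5n\mu_l$,

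$$\kappa_{il}\rho_{il}^2\le10p_i\mu_l+\frac2n\|PA_lx_i\|^2.$$

Using $X=I-D$ and (3), we also find

$$\sum_i\|PA_lx_i\|^2\le2\langle A_l,P\rangle\left(\|A_l\|+\|D\|_{A_l}^2\right)\le200n^2\mu_l^2.$$

Thus $\sum_i\kappa_{il}\le403n$. The second condition in (4) has probability at least $\frac12e^{-\kappa_{il}}$. By Proposition 1.2, all of (4) holds with probability at least $e^{-405nk}$.

The determinant of $S^T(I-P)S$ is distributed as a product of $d$ independent variables $\chi_m^2/n$, each with $m\ge n-2d\ge n/2$. Put $b=n/8$ and $a=m/2-b\ge b$. Then

$$\mathbf E(\chi_m^2/n)^{-b}=(n/2)^b\,\frac{\Gamma(a)}{\Gamma(a+b)}\le(n/2)^b(e/a)^b\le(4e)^b.$$

By Markov's inequality, the determinant is below $(4e)^{-d}e^{-3300k}$ with probability at most $e^{-412nk}$. Hence some $S$ satisfies (4) and has at least this determinant. □

**Theorem 2.3.** *Let $A_1,\dots,A_k$ be positive semidefinite $n\times n$ matrices of trace at most $n$. There are vectors $z_1,\dots,z_n$ with $\|z_i\|_{A_l}\le1$ for all $i,l$ and $|\det(z_1,\dots,z_n)|\ge c^k$.*

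**Proof.** We may discard zero matrices and, at most doubling $k$, assume that $A_1=I$. Let $K$ be the body defined by the $A_l$.

Suppose first that $n<416k$. A centered Gaussian vector with covariance $I/(2n)$ satisfies each constraint with probability at least $1/2$. By Proposition 1.2 it lies in $K$ with probability at least $2^{-k}$. Its density is at most $(n/\pi)^{n/2}$, so

$$\operatorname{vol}(K)\ge2^{-k}(\pi/n)^{n/2}\ge2^{-k}(2e)^{-n/2}\operatorname{vol}(\mathbb B^n).$$

Proposition 1.3 completes this case.

Now let $n\ge416k$, and take $X$ and $S$ from the two lemmas. Put $\Sigma=SY^T-YS^T$ and $g(t)=\det(X+t\Sigma)$. Write $(I-P)S=ZR$, where $Z$ has $d$ orthonormal columns and $R$ is square. Let $N$ be the span of the columns of $Y$ and $Z$.

The skew matrix $\Sigma$ vanishes on $N^\perp$. On $N$ it has the block form
$$\begin{pmatrix}*&-R^T\\R&0\end{pmatrix},$$
whose determinant is $(\det R)^2\ge c^k$. Hence $g$ has degree at most $2d$, and the coefficient of $t^{2d}$ is $(\det R)^2\det(I-D')$, where $D'$ is the compression of $D$ to $N^\perp$.

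By (3) and Lemma 2.1, we have $\|D'\|\le1/2$, $\|D'\|_F^2\le26k$ and
$$\operatorname{tr}D'\le13k+\sqrt{2d}\,\|D\|_F\le87k.$$
The series for the logarithm gives

$$\log\det(I-D')\ge-\operatorname{tr}D'-\|D'\|_F^2\ge-113k.$$

The leading coefficient of $g$ is therefore at least $c^k$. By Chebyshev's theorem on monic polynomials, some $|t|\le1/10$ has $|g(t)|\ge20^{-2d}c^k$.

For this $t$, the vectors $z_i=(x_i+tw_i)/\sqrt{1+p_i}$ lie in $K$. Their determinant has absolute value at least $e^{-d/2}|g(t)|$. Since $d\le104k$, the theorem follows. □

**Corollary 2.4.** *Let $A_1,\dots,A_k$ be positive semidefinite $j\times j$ matrices of trace at most $j$. The set defined by $\|x\|_{A_l}\le1$ contains a $j$-simplex of volume at least $c^k\omega_j$.*

**Proof.** Apply Theorem 2.3 in dimension $j+1$ to the matrices $\frac{j+1}jA_l\oplus0$ and $0\oplus(j+1)$. This gives vectors $(\xi_i,\tau_i)$ with $|\tau_i|\le(j+1)^{-1/2}$.

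The determinant is affine in each $\tau_i$. We may thus move each $\tau_i$ to an endpoint of its interval without decreasing the absolute determinant. After changing signs of vectors, all $\tau_i$ equal $(j+1)^{-1/2}$. The points $\sqrt{(j+1)/j}\,\xi_i$ satisfy the constraints and span a simplex whose volume is $\omega_j$ times that absolute determinant. □

### 2.3. Concentric ellipsoids

For $K\in\mathscr K_k$, let $\varphi=\max_\theta\Phi_j(A_\theta)$, with $\theta$ ranging over the standard simplex. This number is positive because $\sum A_l\succ0$. The next lemma selects a subspace in which to place the simplex.

**Lemma 2.5.** *There is an $n\times j$ matrix $W$ with $\|W\|_{A_l}^2\le j$ for all $l$ and $\det W^TW\ge16^{-k}\varphi^{-j}$.*

**Proof.** Let $A=A_\theta$ attain the maximum, with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. The number $j\log\Phi_j(A)$ is the minimum of the log-determinants of the compressions of $A$ to $j$-dimensional subspaces. The minimizing subspaces are those spanned by eigenvectors for $\lambda_1,\dots,\lambda_j$. Let $\mathcal P$ be the set of orthogonal projections onto them.

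By Danskin's formula, the derivative of $j\log\Phi_j$ at $A$ in the direction $A_{\theta'}-A$ is
$$\min_{\Pi\in\mathcal P}\langle A_{\theta'},A^{-1}\Pi\rangle-j.$$
This is nonpositive for every $\theta'$. The minimax theorem yields $\Pi\in\operatorname{conv}\mathcal P$ with

$$\langle A_l,A^{-1}\Pi\rangle\le j\qquad(l=1,\dots,k).\tag{5}$$

The members of $\operatorname{conv}\mathcal P$ are the matrices $\Pi_0+R$ of trace $j$, where $\Pi_0$ projects onto the eigenspaces below $\lambda_j$, and $0\preceq R\preceq I$ acts on the eigenspace of $\lambda_j$. Choose an extreme point among those satisfying (5), and suppose that $R$ has $r$ eigenvalues in $(0,1)$. Then $r(r+1)/2\le k+1$. Otherwise $R$ could be perturbed in two opposite directions while keeping its trace and the left sides of (5) fixed.

These $r$ eigenvalues sum to an integer $m$. The $m$ largest are each at least $1/r$, since otherwise the sum would be less than $m$. Replace the other $r-m$ by zero to obtain $R'\preceq R$. Then $A^{-1}(\Pi_0+R')$ has rank $j$, and we write it as $WW^T$. The inequalities (5) persist, and

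$$\det W^TW\ge2^{-r^2}(\lambda_1\cdots\lambda_j)^{-1}\ge16^{-k}\varphi^{-j}.\qquad\square$$

**Theorem 2.6.** *For all $K\in\mathscr K_k$ and $1\le j\le n$,*

$$c^k\min_\theta\sigma(E_\theta,j)\le\sigma(K,j)\le\min_\theta\sigma(E_\theta,j).$$

*A deterministic algorithm approximates $\sigma(K,j)$ with accuracy $c^k$, in time polynomial in the size of $A_1,\dots,A_k$.*

**Proof.** By Proposition 1.1 the minimum equals $\omega_j\varphi^{-j/2}$. The right inequality holds because $K\subset E_\theta$. For the left one, apply Corollary 2.4 to the matrices $W^TA_lW$, with $W$ from Lemma 2.5. The map $W$ sends the resulting simplex into $K$ and multiplies its volume by $(\det W^TW)^{1/2}$.

To compute $\varphi$, restrict $\theta$ by $\theta_l\ge\varepsilon/k$. By monotonicity this lowers the maximum by at most a factor $1-\varepsilon$. On the restricted set the eigenvalues of $A_\theta$ have polynomially bounded logarithms. The ellipsoid method [11, Section 4.3] therefore maximizes the concave function $\Phi_j(A_\theta)$ to relative error $O(\varepsilon)$, in time polynomial in the input size and $\log(1/\varepsilon)$. It suffices to take $\varepsilon$ of order $1/j$. □

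The factor $c^k$ in the inequality has the right form, without any complexity assumption. Let $C$ be a regular hexagon of inradius $1$. For $n>2r$, let $K=\mathbb B^{n-2r}\times C^r$, which has $k=3r+1$. The matrix $M=(n-2r)^{-1}I\oplus I_{2r}$ satisfies $\langle A_\theta,M\rangle\le1$. Hence $\sigma(E_\theta,n)\ge\omega_n(n^n\det M)^{1/2}$ for all $\theta$.

An $n$-simplex whose vertices have covariance $M'$ has volume $\omega_n(n^n\det M')^{1/2}$. Since $C$ has squared circumradius $4/3$, Fischer's inequality gives $\det M'\le(2/3)^{2r}\det M$ for simplices in $K$. The ratio of $\sigma(K,n)$ to the minimum is thus at most $(2/3)^r$.

### 2.4. Quadrics without a common center

**Theorem 2.7.** *Let $n\ge2$, and let $K=\{x:q_1(x)\le0,\dots,q_k(x)\le0\}$ be a well-bounded body, where the $q_l$ are given convex polynomials of degree at most two. Then $\sigma(K,j)$ can be approximated in deterministic polynomial time with accuracy $n^{-O(k)}$.*

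**Proof.** Discard zero polynomials. Let $A_l$ be the matrix of the quadratic part of $q_l$, and put $h_l=-q_l$. Then $h_l>0$ in the interior of $K$. By [11, Theorem 4.6.1] we can compute $z_0$ and $A_0\succ0$ such that

$$\{x:\|x-z_0\|_{A_0}\le((n+1)\sqrt n)^{-1}\}\subset K\subset\{x:\|x-z_0\|_{A_0}\le1\}.$$

Put $h_0=1$. For $z\in K$ define

$$\psi(z)=\inf\Big\{\sum_{l=0}^k\theta_lh_l(z):\ \theta\ge0,\ \Phi_j\Big(\sum_{l=0}^k\theta_lA_l\Big)=1\Big\}.$$

This function is concave and nonnegative. At an interior point it equals $1/\varphi$ for the matrices $A_l/h_l(z)$, so it can be evaluated as in Theorem 2.6.

Shrinking $K$ toward $z_0$ by the factor $1-1/(2j)$ lowers $\sup\psi$ by at most that factor. It also keeps $h_l\ge h_l(z_0)/(2j)$. The ellipsoid method thus approximates $s=\omega_j(\sup\psi)^{j/2}$ within a constant factor. We show that $n^{-O(k)}s\le\sigma(K,j)\le s$.

Write a $j$-simplex in $K$ as $z+WT_0$, where $T_0$ is a regular simplex inscribed in $\mathbb B^j$. Averaging the constraints over the vertices gives $\|W\|_{A_l}^2\le jh_l(z)$ for $0\le l\le k$. By (1), $(\det W^TW)^{1/j}\le\psi(z)$. This proves $\sigma(K,j)\le s$.

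Conversely, let $z$ be an interior point. Lemma 2.5 gives $W$ with
$$\|W\|_{A_l}^2\le jh_l(z)\quad(0\le l\le k),\qquad\det W^TW\ge16^{-k-1}\psi(z)^j.$$
Choose a subspace $L\subset\mathbb E^j$ of dimension $j'=\max\{j-k,0\}$ on which all the functionals $\xi\mapsto\nabla q_l(z)^TW\xi$ vanish. On $L$ we have $q_l(z+W\xi)=\|W\xi\|_{A_l}^2-h_l(z)$.

Corollary 2.4 now gives a $j'$-simplex $T\subset L$ with $z+WT\subset K$ and
$$\operatorname{vol}(T)\ge c^k(j'/j)^{j'/2}\omega_{j'}\ge c^ke^{-k/2}\omega_{j'}.$$
If $j'=0$, take $T=\{0\}$ and $\operatorname{vol}(T)=\omega_0=1$.

Also $z_0+\delta W\mathbb B^j\subset K$ for $\delta=1/(2n^2)$. With $t=1/(n+1)$, convexity shows that $K$ contains a translate of $W((1-t)T+t\delta\mathbb B^j)$. Attach $j-j'$ mutually orthogonal edges of length $t\delta$, perpendicular to $L$, at one vertex of $(1-t)T$. This gives

$$\sigma(K,j)\ge(\det W^TW)^{1/2}(1-t)^{j'}(t\delta)^{j-j'}\frac{j'!}{j!}\operatorname{vol}(T).$$

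Since $j-j'\le k$ and $1\le i!\,\omega_i\le\sqrt{e(i+1)}$ for all $i\ge0$, the right side is at least $n^{-O(k)}\omega_j\psi(z)^{j/2}$. □

## 3. An upper bound

We encode a graph by a fixed number of subspaces. An independent set will correspond to mutually orthogonal subspaces chosen inside them, and a largest simplex will have to make such a choice. Two known results are needed.

**Proposition 3.1.** *For some $\varepsilon_0>0$ it is NP-hard to distinguish, among graphs of maximum degree at most $6$ with an even number $N$ of vertices, those with an independent set of size $N/2$ from those with none of size $(1/2-\varepsilon_0)N$.*

This is the gap version of 3SAT with five occurrences of each variable [8, Proposition 2.1.2]. Take a triangle and an isolated vertex for each clause, and join opposite literals. Call the two kinds of graph *good* and *bad*.

**Proposition 3.2** [7]. *Let $\mathcal G$ be the group of $3\times3$ matrices over $\mathbb Z[t]$ generated by the twelve elementary matrices $g_1,\dots,g_{12}$ with off-diagonal entry $1$ or $t$. Then $\mathcal G$ has property (T). In particular, there is $\kappa>0$ such that, in every orthogonal representation, each vector $\xi$ is within $\kappa^{-1}\max_a\|g_a\xi-\xi\|$ of the invariant subspace.*

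The group $\mathcal G$ contains all elementary matrices over $\mathbb Z[t]$.

Fix a graph as in Proposition 3.1, with $N\ge4$, and an integer $1\le r\le N$. Choose a prime $\pi$ with $N\le\pi\le2N$, and identify the vertices with distinct elements of $\mathbb F_\pi$. Let $\Omega$ be the set of pairs $(v,a)$, where $v$ is a vertex and $a$ is a point of the projective plane over $\mathbb F_\pi$. Write $|\Omega|=2d_0=N(\pi^2+\pi+1)$.

The group $\mathcal G$ acts on $\Omega$ by $g(v,a)=(v,g(v)a)$. Evaluation at two distinct vertices maps $\mathcal G$ onto $SL_3(\mathbb F_\pi)^2$, and $SL_3(\mathbb F_\pi)$ is doubly transitive on the plane. The matrices commuting with the action therefore have the form

$$\operatorname{diag}(\alpha_v)\otimes I+M_0\otimes J,\tag{6}$$

where $M_0$ is $N\times N$ and $J$ is the all-ones matrix.

Let $O_1,\dots,O_{12}$ be the permutation matrices of the generators. Split the edges greedily into eleven matchings. Let $O_{13},\dots,O_{23}$ be their adjacency matrices, each tensored with $I$. Consider the following system in $37$ unknown symmetric matrices on $\mathbb R^\Omega$:

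$$\begin{aligned}P_aQ_0&=0&&(0\le a\le23),\\P_0Q_a=0,\quad P_aO_aQ_a&=0&&(1\le a\le12),\\P_0O_aP_a&=0&&(13\le a\le23).\end{aligned}\tag{7}$$

No pair of unknowns occurs twice. After renaming the unknowns $R_1,\dots,R_{37}$, the system reads $R_pO_{pp'}R_{p'}=0$ for $p<p'$. Here each $O_{pp'}$ is a partial permutation matrix, possibly zero.

Along a sequence of graphs with $N\to\infty$, write $A\approx B$ if $\|A-B\|_F^2=o(d_0)$. Multiplication by matrices of bounded operator norm preserves this relation. For matrices of order $O(d_0)$, it implies $\operatorname{tr}A-\operatorname{tr}B=o(d_0)$.

**Lemma 3.3.** *(a) For a good graph, (7) has a solution in orthogonal projections of rank $d_0$.*

*(b) Along a sequence of bad graphs with $N\to\infty$, there are no matrices $0\preceq R_p\preceq I$ with $R_p^2\approx R_p$ and $\operatorname{tr}R_p=d_0+o(d_0)$ that satisfy (7) up to $\approx$.*

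**Proof.** (a) Let all $P_a$ be the coordinate projection onto the pairs $(v,a')$ with $v$ in an independent set of size $N/2$. Let all $Q_a$ be the complementary projection.

(b) Suppose that such matrices exist. If two matrices $P,Q$ with the stated properties satisfy $PQ\approx0$, then expanding $\|I-P-Q\|_F^2$ shows that $P+Q\approx I$. Hence $P_a\approx P_0$ and $Q_a\approx I-P_0$ for all $a$. The same observation, applied to $P_0$ and $O_a(I-P_0)O_a^T$, gives $O_aP_0O_a^T\approx P_0$ for $a\le12$.

Apply Proposition 3.2 to the action by conjugation. It shows that $P_0\approx\bar P$, where $\bar P$ is the average of the conjugates of $P_0$. The matrix $\bar P$ has the form (6) and lies between $0$ and $I$, so all $\alpha_v\in[0,1]$. The second summand in (6) then has norm at most $1$ and rank at most $N=o(d_0)$. Thus $P_0\approx\operatorname{diag}(\alpha_v)\otimes I$.

The trace condition, $P_0^2\approx P_0$ and the last line of (7) now give

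$$\sum_v\alpha_v=\frac N2+o(N),\qquad\sum_v\alpha_v^2(1-\alpha_v)^2=o(N),\qquad\sum_{\text{edges }vw}\alpha_v^2\alpha_w^2=o(N).$$

The set $\{v:\alpha_v>1/2\}$ has $N/2+o(N)$ vertices and spans $o(N)$ edges. Deleting one end of each such edge contradicts badness. □

We next turn the system into a body. Let $q=2^{12}$, and let $h$ be the least power of two exceeding $r$. Choose an integer $d\in(d_0-h,d_0]$ such that $h$ divides $\nu=d+r+1$, and put $m=qd$.

Since $m\ge4d_0\binom{37}2$, we can reserve in $\mathbb E^m$ a separate coordinate copy of $\mathbb R^\Omega\oplus\mathbb R^\Omega$ for each pair $p<p'\le37$. Define maps $T_p:\mathbb R^\Omega\to\mathbb E^m$ as follows. In the copy belonging to $p<p'$, with $O=O_{pp'}$,

$$T_p\xi\text{ has component }\tfrac16(\xi,0),\qquad T_{p'}\xi\text{ has component }\tfrac16\big(O\xi,(I-O^TO)\xi\big).$$

All remaining components are zero. Each index lies in $36$ pairs, so $T_p^TT_p=I$ and $T_p^TT_{p'}=O_{pp'}/36$. Let $L_p$ be the range of $T_p$ for $p\le37$, and let $L_p=\mathbb E^m$ for $37<p\le q$.

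The body $K$ consists of all $(x,y,u)\in\mathbb E^m\times\mathbb R^{q\times r}\times\mathbb R^{q-1}$ such that

$$\|x\|^2\le1,\qquad u_a^2\le1,\qquad y_{ps}^2+\operatorname{dist}(x,L_p)^2\le1,\qquad\sum_{o=1}^qy_{os}^2\pm2y_{ps}y_{p's}\le1\tag{8}$$

for all indices $a,s,p$ and all $p'>p$. These are $q+rq^2$ positive semidefinite rational forms, computable in polynomial time. The dimension is $n=q\nu-1$. Define $\sigma^*>0$ by

$$(n!\,\sigma^*)^2=(\nu/d)^m\,\nu^{qr}\,(q\nu)^q.$$

**Lemma 3.4.** *For a good graph, $\sigma(K,n)\ge\sigma^*$. There are universal constants $\delta>0$ and $N_0$ such that $\sigma(K,n)\le e^{-\delta r/2}\sigma^*$ for every bad graph with $N\ge N_0$.*

**Proof.** For an $n$-simplex in $K$ with vertices $(x_i,y_i,u_i)$, put

$$M=\frac d\nu\sum_ix_ix_i^T,\qquad\gamma_{ps}=\frac1\nu\sum_iy_{ips}^2.$$

By (8), $\operatorname{tr}M\le m$ and $\sum_p\gamma_{ps}\le q$ for each $s$. Apply Fischer's inequality to the Gram matrix of the rows of the matrix with columns $(x_i,y_i,u_i,1)$. It gives

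$$(\operatorname{vol}/\sigma^*)^2\le\det M\prod_{s=1}^r\prod_{p=1}^q\gamma_{ps}.\tag{9}$$

*Good graphs.* By Lemma 3.3(a), the spaces $L_1,\dots,L_{37}$ contain mutually orthogonal $d$-dimensional subspaces $V_p$. Complete these to an orthogonal decomposition $\mathbb E^m=V_1\oplus\dots\oplus V_q$ into subspaces of dimension $d$.

Since $h$ divides $\nu$, a Hadamard matrix of order $h$ provides $r+1$ orthogonal $\pm1$ rows of length $\nu$, the first consisting of ones. Extend them by $d$ rows to $\sqrt\nu$ times an orthogonal matrix. The columns of the added block have squared length $d$. For each $p$, create $\nu$ vertices as follows.

- The $x$-parts are the columns of the added block, divided by $\sqrt d$ and placed isometrically in $V_p$.
- The coordinates $y_{p1},\dots,y_{pr}$ come from the $r$ nonconstant $\pm1$ rows. All other $y$-coordinates are zero.
- The vector $(u,1)$ is the $p$th column of a Hadamard matrix of order $q$ whose last row consists of ones.

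These points satisfy (8). The rows of the full vertex matrix are orthogonal, $M=I$, all $\gamma_{ps}=1$, and all $u$-coordinates are $\pm1$. The volume is therefore $\sigma^*$.

*Bad graphs.* If the assertion fails, there is a sequence of bad graphs with $N\to\infty$, numbers $\delta\to0$, and simplices for which the left side of (9) exceeds $e^{-\delta r}$. Along it, $r=o(d)$ and $d/d_0\to1$.

The number $\det M$ and each product $\prod_p\gamma_{ps}$ are at most $1$. Hence $\det M>e^{-\delta r}$, and $\prod_p\gamma_{ps}>e^{-\delta}$ for some $s$, which we fix. From $(\sqrt\lambda-1)^2\le\lambda-1-\log\lambda$ we obtain

$$\|M^{1/2}-I\|_F^2\le\delta r,\qquad\gamma_{ps}\to1\quad(p=1,\dots,q).$$

Let $X$ have the columns $x_i$, and put $\tilde X=\sqrt{d/\nu}\,M^{-1/2}X$. This matrix has orthonormal rows, and $\tilde X\approx X$. Moreover $\tilde X^T\tilde X$ is a projection of corank $q(r+1)$, so $\tilde X^T\tilde X\approx I$.

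Partition the vertices into classes $I_p$, assigning $i$ to an index $p$ that maximizes $|y_{ips}|$. The last constraints in (8) give
$$1-y_{ips}^2\le q\Big(1-\sum_oy_{ios}^2\Big)\qquad(i\in I_p).$$
The sum of the right side over all vertices is $q\nu(q-\sum_o\gamma_{os})=o(d)$. Together with $\gamma_{ps}\to1$ and the third constraint in (8), this shows that

$$|I_p|=d+o(d),\qquad\sum_{i\in I_p}\operatorname{dist}(x_i,L_p)^2=o(d).$$

For $p\le37$, let $\tilde X_p$ consist of the columns of $\tilde X$ indexed by $I_p$, and put $Z_p=T_p^T\tilde X_p$. Then $\|Z_p\|\le1$ and $\tilde X_p\approx T_pZ_p$. From $\tilde X^T\tilde X\approx I$ we get

$$Z_p^TZ_p\approx I,\qquad Z_p^TO_{pp'}Z_{p'}\approx0\quad(p<p').$$

The matrices $R_p=Z_pZ_p^T$ contradict Lemma 3.3(b). □

**Theorem 3.5.** *There are universal constants $\rho<1$ and $k_0$ such that, for each fixed $k\ge k_0$, it is NP-hard to approximate $\sigma(K,n)$ with accuracy $\rho^k$ for $n$-dimensional bodies $K\in\mathscr K_k$. Consequently, unless $\mathrm P=\mathrm{NP}$,*

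$$c^k\le\alpha_k\le\rho^k\qquad(k\ge k_0).$$

**Proof.** Take $k_0=q+q^2$ and $r=\lfloor(k-q)/q^2\rfloor$, so that $r\ge k/(3q^2)$. Repeat a form in (8) until there are exactly $k$. Graphs with fewer than $\max\{N_0,r,4\}$ vertices can be decided directly.

Let $\rho=e^{-\delta/(7q^2)}$. By Lemma 3.4, an algorithm of accuracy $\rho^k$ outputs at least $\sigma^*$ for a good graph. For a bad graph it outputs at most $\rho^{-k}e^{-\delta r/2}\sigma^*<\sigma^*$. Since $(\sigma^*)^2$ is a rational number computable in polynomial time, the two cases can be distinguished, and Proposition 3.1 applies. The lower bound for $\alpha_k$ is Theorem 2.6. □
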